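# Ordered Policies for the Stochastic Knapsack Problem: Asymptotically Tight Gaps and the Best Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two restricted kinds of policy that Dean, Goemans and Vondrák introduced for the knapsack problem with deterministic values and independent random sizes. An *ordered* policy meets the items in a prescribed order and inserts or skips each one. A *fixed set* is chosen in advance and earns its value only if all of it fits. We determine how much each kind loses against an optimal adaptive policy when single items are worth little compared with the optimum. The factor is exactly $3$ for the worst ordering and exactly $2e$ for fixed sets. For arbitrary values we prove upper bounds of $4$ and $68/9$.

We also address their problem of computing the best ordering. For explicitly listed distributions we give a polynomial-time $(1-\epsilon)$-approximation that uses capacity $1+\epsilon$, for every constant $\epsilon>0$. Unless P = NP, its running time cannot be made polynomial in $1/\epsilon$.

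## 1. Introduction

In the stochastic knapsack problem, $n$ items with known values and independent random sizes compete for a knapsack of capacity 1. The size of an item is revealed when it is inserted. The first item that overflows earns nothing and ends the process. An adaptive policy may choose each item in light of the sizes seen so far, and $ADAPT$ denotes the best expected value of such a policy.

Often the order is not ours to choose. Jobs arrive in a queue, and we can only run or decline each one. Dean, Goemans and Vondrák [4, Section 5] modeled this by *ordered* policies. They showed that every ordering retains a $1/9.5$ fraction of $ADAPT$, because even a fixed set of items does. They also raised the problem of computing the best ordering. We ask what the true losses are in these two models, and how well the best ordering can be computed.

### 1.1. Outline of Results

Let $ORD_{\min}$ and $ORD_{\max}$ be the optimal expected values of an ordered policy under the worst and the best ordering. Let $FIXED$ be the best expected value of a fixed set, and $w_{\max}$ that of a single item.

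- Section 3 bounds an adaptive policy in a way that charges the effect of all large items to one copy of $w_{\max}$.
- Section 4 proves $ADAPT\le 3\,ORD_{\min}+w_{\max}$. The constant 3 is optimal, even for unit values and two-point sizes. Merely reversing an ordering can cost this factor.
- Section 5 proves $ADAPT\le 2e\,FIXED+4w_{\max}$. The constant $2e$ is optimal for the same class of instances. We also show $ADAPT\le\frac{68}{9}FIXED$ for every instance.
- Section 6 gives a polynomial-time approximation scheme for the best ordering, using capacity $1+\epsilon$.
- Section 7 shows that finding the best ordering is strongly NP-hard. Unless P = NP there is no fully polynomial scheme, even with the extra capacity. The same holds for estimating $ADAPT$.

| Worst-case ratio | Bound in [4] | All instances | As $w_{\max}/ADAPT\to0$ |
|---|---|---|---|
| $ADAPT/ORD_{\min}$ | $\le 9.5$ | between $3$ and $4$ | exactly $3$ |
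| $ADAPT/FIXED$ | $\le 9.5$ | between $2e$ and $68/9<7.56$ | exactly $2e\approx5.44$ |

We do not determine the exact ratios when one item carries a constant fraction of the optimum. We also leave open whether the scheme of Section 6 needs its extra capacity.

### 1.2. Literature Review

The journal version [5] of [4] shows that a well-chosen non-adaptive sequence is within a factor of 4 of $ADAPT$. Our Theorem 1 obtains that factor under every ordering. For a given ordering, Halman et al. [9] approximate the optimal ordered policy by a fully polynomial scheme. For unrestricted adaptive policies there is a $(2+\epsilon)$-approximation (see [13]), and there are approximation schemes with extra capacity [3, 11]. The policies these produce need not be ordered.

Barak and Talgam-Cohen [2] study the variant in which an overflow forfeits all value. There the non-adaptive policies are the fixed sets, and they bound the adaptivity gap by about $8.47$. The adaptive optimum of that variant is at most $ADAPT$, so Theorem 4 lowers this bound to $68/9$.

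Several of our ingredients come from earlier work.

- The price in Section 4 is the analogue of a classical threshold for prophet inequalities [15]. In knapsack prophet inequalities such as [10], sizes are seen before the decision. Here they are not.
- Our lower bounds use two-point sizes in which the large outcome of one item conflicts with the small outcome of another. This device also appears in [1].
- The factor $e$ comes from an inequality conjectured by Feige [6]. It was recently derived [7, 14] from a theorem of Vlassis and Thomas [18].
- Section 6 guesses values along the optimal ordering and then solves a covering problem, as Segev and Singla [16] do for free-order prophet problems.

## 2. Preliminaries

Item $i$ has value $v_i\ge0$ and size $s_i\ge0$. Put
$$\tilde s_i=\min\{s_i,1\},\qquad \mu_i=\mathbf E[\tilde s_i],\qquad w_i=v_i\Pr[s_i\le1],\qquad u_i=v_i(1-\mu_i).$$
Then $u_i\le w_i\le v_i$ and $w_{\max}=\max_i w_i$. For a set $S$ we write $v(S)$, $s(S)$, $\mu(S)$ and so on for the corresponding sums. We define
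$$FIXED=\max_S\ v(S)\Pr[s(S)\le1].$$
An ordered policy knows the ordering and all the distributions, and it sees the sizes of the items it inserts. It can always insert a given fixed set, so
$$w_{\max}\le FIXED\le ORD_{\min}\le ORD_{\max}\le ADAPT.$$

We say that a policy *tries* an item if it inserts it, whether or not the item fits. The event that $i$ is tried is independent of $s_i$. If it has probability $x_i$, then for every set $J$,
$$\sum_{i\in J}x_i\mu_i=\mathbf E\Big[\sum_{i\in J\text{ tried}}\tilde s_i\Big].\tag{1}$$
Finally, let
$$\Phi(c)=\max\Big\{\sum_i w_ix_i:\ \sum_i\mu_ix_i\le c,\ 0\le x_i\le1\Big\}.$$
Scaling a solution shows that $\Phi(c)\le c\,\Phi(1)$ for $c\ge1$.

## 3. Two bounds on adaptive policies

Fix an optimal adaptive policy, and let $x_i$ be the probability that it tries item $i$. The first bound is from [4, 5].

**Lemma 1.** *We have $\sum_i x_i\mu_i\le2$ and $ADAPT\le\sum_ix_iw_i\le\Phi(2)$.*

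*Proof.* The items that fit have total size at most 1, and the overflowing item has truncated size at most 1. Now apply (1). Trying item $i$ earns at most $w_i$ in expectation. □

An ordered policy cannot count on earning $w_i$, since earlier items may have taken the room that $i$ needs. We therefore use $u_i$, which is what $i$ earns when the capacity is uniformly random in $[0,1]$. Making this replacement for all items costs only one item.

**Lemma 2.** $ADAPT\le\sum_ix_iu_i+w_{\max}$.

*Proof.* Suppose $i$ is tried with remaining capacity $c\le1$. Its expected contribution is
$$v_i\,\mathbf E[(1-s_i)\mathbf 1_{s_i\le c}]+v_i\,\mathbf E[s_i\mathbf 1_{s_i\le c}].$$
The first term is at most $u_i$. The second, if it is nonzero, equals
$$v_i\Pr[s_i\le c]\cdot\mathbf E[s_i\mid s_i\le c]\ \le\ w_{\max}\,\mathbf E[\min\{s_i,c\}].$$
Along any run, the quantities $\min\{s_i,c\}$ add up to at most 1. □

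## 4. Policies for an arbitrary ordering

We charge a price per unit of mean size, namely
$$\rho=\max_S\frac{u(S)}{1+\mu(S)},$$
and we let $K=\{i:u_i>\rho\mu_i\}$. Every set satisfies $u(S)-\rho\mu(S)\le\rho$, some set attains equality, and $K$ maximizes the left side. Hence
$$\sum_{i\in K}(u_i-\rho\mu_i)=\rho.\tag{2}$$
Both $\rho$ and $K$ can be found by sorting the ratios $u_i/\mu_i$. Neither depends on the ordering.

**Lemma 3.** $ADAPT\le3\rho+w_{\max}$.

*Proof.* By (2) and Lemma 1,
$$\sum_ix_iu_i\le\rho\sum_ix_i\mu_i+\sum_{i\in K}(u_i-\rho\mu_i)\le3\rho.$$
Apply Lemma 2. □

**Lemma 4.** *For every ordering of $K$, inserting the items of some suffix in that order earns at least $\rho$ in expectation.*

*Proof.* Number the items of $K$ as $1,\dots,k$ in the given order. Let $L_j(c)$ be the expected value of inserting $j,\dots,k$ with capacity $c$. Set $L_{k+1}=0$, and $L_j(c)=0$ for $c<0$. Put
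$$\lambda=\max_jL_j(1),\qquad I_j=\int_0^1L_j(c)\,dc.$$
Each $L_j$ is nondecreasing, so $L_j\le\lambda$ on $[0,1]$. Integrating the recurrence
$$L_j(c)=v_j\Pr[s_j\le c]+\mathbf E[L_{j+1}(c-s_j)]$$
gives
$$I_j=u_j+\mathbf E\int_0^{1-\tilde s_j}L_{j+1}(c)\,dc\ \ge\ u_j+I_{j+1}-\lambda\mu_j.$$
Summing over $j$ yields $\lambda\ge I_1\ge u(K)-\lambda\mu(K)$. By (2), $\lambda\ge\rho$. □

Lemmas 3 and 4 give our first theorem.

**Theorem 1.** *For every instance,*
$$ADAPT\le3\,ORD_{\min}+w_{\max}\le4\,ORD_{\min}.$$

**Note.** Inserting all of $K$ earns at least $\rho-w_{\max}$, even if an adversary picks each arrival after seeing the earlier sizes. To see this, let $y_i$ be the probability of trying $i\in K$, and let $q$ be the probability of overflow. With remaining capacity $c$, item $i$ earns at least $w_i-w_{\max}\Pr[s_i>c]$. The total is therefore at least $\sum_iy_iu_i-w_{\max}$. Now $y_i\ge1-q$, and $\sum_iy_i\mu_i\ge q$ by (1). So (2) gives $\sum_iy_iu_i\ge q\rho+(1-q)\rho=\rho$.

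For small values, then, a static price already attains the factor 3. We show next that no ordered policy does better. The same construction bounds fixed sets.

**Theorem 2.** *For every integer $k\ge2$ there are instances with unit values, in which every size takes at most two values, such that*

*(a) $ORD_{\max}\ge3k-2$ and $ORD_{\min}\le k+1$;*

*(b) $ORD_{\max}\ge2k-2$ and $FIXED\le k/e+1$.*

*Proof.* Let $N$ be large. For $1\le i\le N$ put $d_i=2^{i-N-2}$ and $t_i=\sum_{j<i}d_j$, so that $t_i<d_i\le1/4$. We use the following items.

| Items | Size with probability $1-1/k$ | Size with probability $1/k$ |
|---|---|---|
| $A_i$, for $1\le i\le N$ | $d_i$ | $1-t_i$ |
| $N$ items of type $B$ | $0$ | $2$ |
| $k$ items of type $C$ | $0$ | $0$ |

An item of type $A$ or $B$ is *hit* if it takes its larger size. The key property is that for $i<j$, a hit $A_i$ never fits together with $A_j$. Indeed, $A_j$ has size at least $d_j>t_i$.

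(a) Consider the ordering $C,A_1,\dots,A_N,B$. Insert all items of type $C$. Then insert $A_1,A_2,\dots$ up to and including the first hit, which fills the knapsack exactly. Then insert items of type $B$. As $N\to\infty$, the three phases earn $k$, $k$ and $k-1$ in expectation. For large $N$ the total is at least $3k-2$.

Now reverse the ordering and take any ordered policy. Let $R$ be the set of items of types $A$ and $B$ that it tries, omitting the first item of type $A$ that it tries. By the key property, a hit in $R$ causes an overflow. So the overflow probability $q$ is at least $\mathbf E|R|/k$. The items of type $C$ are reached only in runs without overflow. The expected value is therefore at most
$$1+\mathbf E|R|+k(1-q)\le k+1.$$

(b) Delete the items of type $C$. The first policy above now earns at least $2k-2$. Consider a fixed set of $r+1$ items. It can fit only if no member is hit, except possibly its $A_j$ of largest index. Its expected value is thus at most $(r+1)(1-1/k)^r\le k/e+1$. □

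## 5. Fixed sets

The analysis in [4] estimates the probability of fitting by Markov's inequality. To match Theorem 2 we need the sharp estimate.

**Lemma 5** ([7, 14, 18]). *Let $X_1,\dots,X_n$ be independent nonnegative random variables, each with mean at most $\delta$, where $\delta>0$. Then*
$$\Pr\Big[\sum_iX_i<\sum_i\mathbf EX_i+\delta\Big]\ge1/e.$$

Since this result is recent, we give a proof in Section 5.1. Number the items by nonincreasing $w_i/\mu_i$, with those of mean size zero first.

**The algorithm.** Take the longest prefix $P$ with $\mu(P)\le1$. Remove from it an item of largest mean size, and output the remaining set $S$.

**Theorem 3.** *The set $S$ fits with probability at least $1/e$, and $v(S)\ge\Phi(1)-2w_{\max}$. Consequently,*
$$ADAPT\le2e\,FIXED+4w_{\max}.$$

*Proof.* The number $\delta=1-\mu(S)$ is positive, and it is at least $\mu_i$ for all $i\in S$. By Lemma 5, $\tilde s(S)<1$ with probability at least $1/e$. In that event no size was truncated, so $S$ fits.

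An optimal solution for $\Phi(1)$ consists of $P$ and a fraction of at most one more item. Hence $v(S)\ge w(S)\ge\Phi(1)-2w_{\max}$. Finally, $ADAPT\le2\Phi(1)$ by Lemma 1. □

When $w_{\max}$ is comparable to $FIXED$, a different argument is stronger. Let $y_i=\Pr[s_1+\dots+s_{i-1}\le1]$. This is the probability that $i$ is tried when all items are inserted in the order above. The next lemma is in the spirit of the polymatroid bound of [5].

**Lemma 6.** $ADAPT\le2\sum_iy_iw_i$.

*Proof.* Let $J$ be a prefix. By (1),
$$\sum_{i\in J}x_i\mu_i\le\mathbf E\min\{\tilde s(J),2\}\le2\,\mathbf E\min\{\tilde s(J),1\}\le2\sum_{i\in J}y_i\mu_i.$$
The last step holds because sequential insertion either tries all of $J$ or overflows within $J$. Items with $\mu_i=0$ have $y_i=1\ge x_i$. On the other items $w_i/\mu_i$ is nonincreasing, so summation by parts gives $\sum_ix_iw_i\le2\sum_iy_iw_i$. □

**Theorem 4.** *For every instance, $ADAPT\le\frac{68}{9}\,FIXED$.*

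*Proof.* We may assume $FIXED>0$ and scale so that $FIXED=1$. Then $w_i\le1$, and every set $S$ fits with probability at most $\min\{1,1/w(S)\}$.

Let $h$ be the concave piecewise linear function with values $0,1,2,\frac52,\frac{17}6$ at $0,1,2,3,4$. On $[0,3]$, the difference $h(z+1)-h(z)$ interpolates the values $1,1,\frac12,\frac13$ linearly. It is therefore at least $\min\{1,1/z\}$. By concavity,
$$h(z+w)-h(z)\ge w\min\{1,1/z\}\qquad(0\le z\le3,\ 0\le w\le1).\tag{3}$$

Cut the sequence of items into consecutive blocks, closing a block as soon as its $w$-sum reaches 3. Let $z_b$ be the $w$-sum of block $b$, and put $\pi_b=\prod_{a<b}1/z_a$.

Suppose item $i$ lies in block $b$, and its predecessors in that block have $w$-sum $z$. For $i$ to be tried, these predecessors must fit, and so must each earlier block on its own. These events are independent, so $y_i\le\pi_b\min\{1,1/z\}$. By (3), block $b$ contributes at most $\pi_bh(z_b)$ to $\sum_iy_iw_i$.

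A closed block has $z_b\in[3,4]$. On this interval $h(z)\le\frac{34}9(1-1/z)$, since the left side is linear, the right side is concave, and the inequality holds at both ends. So a closed block contributes at most $\frac{34}9(\pi_b-\pi_{b+1})$. A final open block contributes at most $\frac52\pi_b$. The total is at most $34/9$, and Lemma 6 completes the proof. □

### 5.1. Proof of Lemma 5

The argument is the chain construction of Vlassis and Thomas [18], followed by Grünbaum's inequality as in [7, 14].

The letter $E$, with or without decoration, denotes a fresh independent exponential variable of mean 1. We write $f_Z$ for the density of $Z$. We write $Z\preceq Z'$ for the likelihood ratio order, in which $f_{Z'}/f_Z$ is nondecreasing. Nonzero linear combinations of independent exponentials have log-concave densities. We use three further facts.

1. If $Z$ has a log-concave density, then $\Pr[Z\ge\mathbf EZ]\le1-1/e$ (see [12]).
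2. If $Z\preceq Z'$, and $R$ is independent of both and has a log-concave density, then $R+Z\preceq R+Z'$ (see [17]).
3. If $R$ has a density, $a>0$ and $b\ge0$, then
$$\Pr[R+aE\ge0]-\Pr[R-bE\ge0]=(a+b)\,f_{R+aE-bE'}(0).\tag{4}$$
This holds because $(a+b)f_{aE-bE'}(z)$ equals $\Pr[aE\ge z]$ for $z>0$ and $\Pr[bE>-z]$ for $z<0$.

A distribution of mean zero is a mixture of mean-zero distributions on at most two points. Condition on the components and drop the constant variables. We may then assume that $X_i-\mathbf EX_i$ equals $\beta_i>0$ with probability $\gamma_i/(\gamma_i+\beta_i)$, and equals $-\gamma_i$ otherwise. Renumber so that $\delta\ge\gamma_1\ge\dots\ge\gamma_n>0$. Call $i$ *high* if $X_i$ takes its larger value.

For $A\subseteq[k]$ put
$$W_A=\delta E_0+\sum_{i\in[k]\setminus A}\gamma_iE_i-\sum_{i\in A}\beta_iE_i.$$
A maximal chain $\emptyset=C_0\subset\dots\subset C_k=[k]$ defines a *chain law*. This is the law of a random member of the chain that contains $C_j$ with probability $\Pr[W_{C_j}\ge0]$, for each $j$.

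We claim that the set of high indices in $[k]$ is stochastically dominated, under inclusion, by a mixture of chain laws. The claim is trivial for $k=0$. For the inductive step it suffices to add the independent index $k+1$ to a single chain law. Write $\gamma=\gamma_{k+1}$, $\beta=\beta_{k+1}$, $p=\gamma/(\gamma+\beta)$ and $W_j=W_{C_j}$. Put
$$K_j=\Pr[W_j\ge0],\qquad K_j^-=\Pr[W_j+\gamma E\ge0],\qquad K_j^+=\Pr[W_j-\beta E\ge0].$$
For $Z$ with a positive continuous density, let
$$r(Z)=\frac{f_{Z-\beta E}(0)}{f_Z(0)}=\frac{\mathbf E f_Z(\beta E)}{f_Z(0)}.$$
This quantity is nondecreasing with respect to $\preceq$. For $1\le j\le k$, (4) gives
$$\Lambda_j:=\frac{K_j^--K_j}{K_j^--K_j^+}=\frac{p}{r(W_j+\gamma E)}\in[0,1].$$
Passing from $W_j$ to $W_{j+1}$ replaces a positive summand by a negative one. By Fact 2, $\Lambda_j$ is therefore nondecreasing in $j$.

Choose $J\in\{0,\dots,k\}$ at random with $\Pr[J<j]=\Lambda_j$, and insert $k+1$ into the chain directly after $C_J$. Under the resulting mixture of chain laws, the random set contains $C_j$ with probability
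$$(1-\Lambda_j)K_j^-+\Lambda_jK_j^+=K_j.$$
So its intersection with $[k]$ has the original chain law. It remains to show that, given this intersection is $C_j$, the index $k+1$ is present with probability at least $p$.

For $j=k$ this probability is $K_k^+/K_k$. Since $E_0$ is memoryless, it equals $\delta/(\delta+\beta)\ge p$. For $j<k$, let $i$ be the element of $C_{j+1}\setminus C_j$. By (4) the probability is
$$\Lambda_{j+1}\,\frac{K_j^+-K_{j+1}^+}{K_j-K_{j+1}}=p\cdot\frac{r(W_{j+1}+\gamma_iE)}{r(W_{j+1}+\gamma E)}.$$
This is at least $p$ by Fact 2, because $\gamma_i\ge\gamma$. The claim follows.

Now take $k=n$. The event $\sum_i(X_i-\mathbf EX_i)\ge\delta$ says that the high set $A$ has $\mathbf EW_A\le0$. This property is closed under enlarging $A$. Under a chain law its probability is either zero or $\Pr[W_A\ge0]$, where $A$ is the first such set in the chain. By Fact 1 this is at most $1-1/e$. □

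## 6. An approximation scheme for the best ordering

In this section each distribution is given as a finite list of rational sizes and probabilities. We first treat a small integer capacity, and then reduce the general case to it.

**Lemma 7.** *Suppose the capacity is an integer $m$, all sizes are integers or $\infty$, and $ADAPT\le1$. For $0<\zeta\le1$, an ordering of value at least $ORD_{\max}-\zeta$ can be found in time polynomial in the input length, for fixed $m$ and $\zeta$.*

*Proof.* Let $M=m+1$. We work with vectors $V$ indexed by $c\in\{0,\dots,m\}$, with the convention $V(c)=0$ for $c<0$. Inequalities, minima and positive parts are taken coordinatewise. Define
$$(G_iV)(c)=v_i\Pr[s_i\le c]+\mathbf E[V(c-s_i)-V(c)],\qquad T_iV=V+(G_iV)^+.$$
To evaluate an ordering, apply the operators $T_i$ to the zero vector, last item first, and read coordinate $m$. With $h_i=\Pr[s_i>0]$ we have
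$$\|G_iV-G_iV'\|_\infty\le2h_i\|V-V'\|_\infty.\tag{5}$$
Set
$$\eta=\frac{\zeta}{16M},\qquad L=\lfloor2M/\eta\rfloor+1,\qquad \xi=\frac{\zeta}{4L+2}\le\eta,\qquad \theta=\frac{\xi}{LM}.$$

The analysis also uses the operators $\hat T_iV=V+(G_iV+8\eta h_i)^+$. They describe the same problem with a bonus of $8\eta h_i$ for trying $i$. A run tries at most $M$ items of nonzero size. Hence the bonus raises the value of any ordering by at most $8\eta M=\zeta/2$. Both $T_i$ and $\hat T_i$ are monotone. Subtracting a constant $\kappa\ge0$ from the argument lowers the result by at most $\kappa$.

*Checkpoints.* Evaluate an optimal ordering. The successive vectors are nondecreasing and lie in $[0,1]^M$. Divide the items, in order of evaluation, into blocks of two alternating kinds. A *run* is a longest stretch, possibly empty, over which the coordinate sum rises by at most $\eta$. The next item forms a *single*. A run and the following single raise the sum by more than $\eta$, so there are $\ell\le L$ blocks.

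Let $U^k$ be the vector after block $k$, with $U^0=0$. Let $V^k$ be $U^k$ rounded down to multiples of $\xi$. We guess $\ell$, the vectors $V^k$, and the singles. If block $k$ is the single $i$, then $\hat T_iV^{k-1}\ge V^k-\xi$.

*Runs.* Suppose block $k$ is a run $B_k$. Then $V^k$, and every vector met during the run, lies within $2\eta$ of $V^{k-1}$. For each item define the vector
$$a_{ik}=(G_iV^{k-1}+4\eta h_i)^+.$$
By (5), the increment caused by $i\in B_k$ is at most $a_{ik}$. Thus
$$\sum_{i\in B_k}a_{ik}\ge V^k-V^{k-1}-\xi.\tag{6}$$

Conversely, suppose a set $B$ satisfies (6) with $2\xi$ in place of $\xi$. We claim that applying its operators $\hat T_i$ to $V^{k-1}$, in any order, gives at least $V^k-2\xi$. Start from $Y=V^{k-1}$, and for each $i\in B$ replace $Y$ by $\min\{V^k,Y+a_{ik}\}$. The vector $Y$ stays within $2\eta$ of $V^{k-1}$, so $\hat T_iY\ge Y+a_{ik}$ by (5). By monotonicity the true iterates dominate $Y$. At the end $Y\ge V^k-2\xi$, which proves the claim.

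*Finding the runs.* For each run $k$ and each coordinate $c$, guess the $\lceil1/\theta\rceil$ items of $B_k$ with the largest $a_{ik}(c)$, or all of $B_k$ if it is smaller. Assign these items to run $k$. For every item not guessed, cap all its coefficients at $\theta$.

Inequality (6) survives the capping. In each coordinate, either the guessed items already contribute at least 1, or no other item of $B_k$ has a coefficient above $\theta$.

Now assign the remaining items fractionally to the runs by linear programming. There is one equation for each item, and there are at most $LM$ capped constraints (6). The program is feasible, and a basic solution splits at most $LM$ items. Discarding the split items costs at most $LM\theta=\xi$ in each constraint. We obtain disjoint sets that satisfy (6) with $2\xi$.

Concatenate these sets and the singles, and place the discarded items anywhere. With the bonus, this ordering has value at least
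$$V^\ell(m)-2\xi L\ \ge\ ORD_{\max}-\zeta/2.$$
Its true value is thus at least $ORD_{\max}-\zeta$. There are polynomially many guesses. We evaluate the ordering produced by each and return the best. □

**Theorem 5.** *For every constant $\epsilon\in(0,1]$ there is a polynomial-time algorithm that computes an ordering and an ordered policy for it. With capacity $1+\epsilon$, the policy earns at least $(1-\epsilon)\,ORD_{\max}$, where $ORD_{\max}$ refers to capacity 1.*

*Proof.* Treat every size above 1 as $\infty$. We may assume $\Phi(3)>0$, and we scale values so that $\Phi(3)=1$. By Theorem 3,
$$1\le3\Phi(1)\le3(e+2)\,FIXED\le15\,ORD_{\max}.$$

Let $\alpha=\epsilon/4$ and $\delta=1/\lceil10^4/\epsilon^3\rceil$. Obtain $s_i'$ by rounding each finite $s_i$ at random to an adjacent multiple of $\delta$, so that $\mathbf E[s_i'\mid s_i]=s_i$. Infinite sizes stay infinite, and we count their rounding error as zero. The rounding preserves $\mu_i$ and $w_i$. The error for item $i$ has mean zero, absolute value at most $\delta$, and variance at most $\delta\mu_i$.

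Take an ordered policy for either instance, with capacity $C\le2$, and let $x_i$ be the probability that it tries $i$. As in Lemma 1, $\sum_ix_i\mu_i\le3$. So every such policy earns at most $\Phi(3)=1$.

We imitate the policy in the other instance, with capacity $C+\alpha+\delta$. After observing a size, we sample the coupled size from its conditional distribution and report that to the policy.

The accumulated rounding error is a martingale of variance at most $3\delta$. By Kolmogorov's inequality, its absolute value ever exceeds $\alpha$ with probability at most $3\delta/\alpha^2$. Up to and including the first such step, every item that fits for the policy also fits for the imitation. After that step, the policy's conditional expected gain is at most 1. The imitation therefore loses at most $3\delta/\alpha^2$, and it uses the same ordering.

Apply this once to pass to the rounded instance with capacity $1+\alpha+\delta$. In units of $\delta$, that capacity can be rounded down to an integer depending only on $\epsilon$. Use Lemma 7 with $\zeta=\epsilon/20$, and imitate the resulting policy in the original instance. The capacity needed is at most $1+2\alpha+2\delta\le1+\epsilon$. The total loss is at most
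$$6\delta/\alpha^2+\zeta\le\epsilon/15\le\epsilon\,ORD_{\max}.\qquad\square$$

## 7. Hardness of finding the best ordering

The NP-hardness inherited from deterministic knapsack is weak, so it leaves room for a fully polynomial scheme. We now exclude such a scheme. Values will equal twice the expected sizes, so that most choices are exactly neutral. One special item will reward reaching particular levels of occupancy.

**Theorem 6.** *It is NP-hard to distinguish $ORD_{\max}\ge Y$ from $ADAPT\le(1-\epsilon)Y$, for given $Y$ and $\epsilon$. This holds even when the capacity $C$ and all sizes are integers, $\epsilon<1/C$, and all numerators and denominators in the input are polynomially bounded.*

*Consequently, unless P = NP, the algorithm of Theorem 5 cannot be made polynomial in $1/\epsilon$, and there is no fully polynomial scheme for estimating $ADAPT$.*

*Proof.* We reduce from the following strongly NP-complete problem [8].

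**Problem:** 3-PARTITION.

**Input:** Integers $a_1,\dots,a_{3k}$ with $B/4<a_i<B/2$ and total $T=kB$.

**Output:** YES if they can be divided into $k$ triples of sum $B$, and NO otherwise.

Put
$$D=3T+2,\quad C=4T+3,\quad \eta=\frac1{16k^2},\quad H=4C+\frac1\eta,\quad Q=\frac{32kC}{\eta}.$$
There are $4k$ *ordinary* items. Each takes a large size with probability $\eta$ and a small size otherwise. Its value is twice its expected size.

- For each $i$ there is an item with small size $a_i$ and large size $D+1$.
- For each $j\in[k]$ there is a *marker* with small size $0$ and large size $D-jB$.

For integers $0\le t\le C$ let
$$g(t)=H-2t+\mathbf 1_{t=D},$$
and let $g(t)=0$ for $t>C$. On $\{0,\dots,C\}$ this function is decreasing, and $2C+1/\eta\le g\le H$.

Add a *final* item of value $QH$. Its size satisfies $\Pr[s\le c]=g(C-c)/(QH)$ for $c=0,\dots,C$, and equals $2C$ with the remaining probability. If it is tried when $t$ units are occupied, it earns $g(t)$ in expectation. It fits with probability at most $1/Q$. The ordinary items tried after it therefore contribute at most $8kC/Q=\eta/4$.

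Before the final item is tried, define the *potential* as the value collected so far plus $g(t)$, where $t$ is the total size inserted. Initially the potential is $H$. We compute its expected change when an ordinary item is tried.

Suppose no large size has occurred yet. Then $t\le T$, and the item certainly fits. Its value cancels the expected change in $-2t$. So the expected change is $\eta$ if the item is marker $j$ and $t=jB$, and it is zero otherwise. In the first case we say that the marker is *on time*.

Suppose instead that a large size has occurred. Then a second one overflows, because $2(D-T)>C$. If the item has small size $a$ and large size $b$, the expected change is at most
$$2(1-\eta)a+2\eta b+(1-\eta)(1-2a)-\eta g(t)\ \le\ 1+2\eta C-\eta g(t)\ \le\ 0.$$
This bound also covers an overflow by the small size, since $g(t)\ge2a$.

In a NO instance no run has all $k$ markers on time, since the items between consecutive markers would form a partition. Hence
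$$ADAPT\le H+(k-1)\eta+\eta/4=H+(k-\tfrac34)\eta.$$

In a YES instance, order the items as the first triple, marker 1, the second triple, marker 2, and so on, with the final item last. Insert items until a large size occurs or the ordinary items run out, and then skip to the final item. Each marker is tried on time with probability at least $1-4k\eta$. Hence
$$ORD_{\max}\ge H+k\eta(1-4k\eta)=H+(k-\tfrac14)\eta=:Y.$$

Since $Y\le H+1$, the choice $\epsilon=\eta/(4H+4)$ gives $ADAPT<(1-\epsilon)Y$ in every NO instance. This proves the first statement.

As $\epsilon C<1$, capacity $(1+\epsilon)C$ is equivalent to capacity $C$. Since $C$ is polynomially bounded, any ordering can be evaluated exactly in polynomial time by the recurrence of Lemma 7. A fully polynomial scheme of either kind would therefore decide 3-PARTITION. □
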